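# AdaS Revisited: A Counterexample and a Short Proof of the Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaS (Zhou et al., 2026) is an optimizer that mixes the Adam update with a momentum update, giving weight $\alpha$ to the former. Its main theorem asserts an explicit $\mathcal O(\sqrt T)$ regret bound. That theorem cannot be proved at its stated strength, because it is false: we give a one-dimensional instance that meets all its hypotheses and has linear regret. The published argument relies on two unstated assumptions, namely that the comparator is close to the iterates and that the effective step sizes never increase. Under these assumptions we prove the published inequality, with constants at least as good, using one induction, one identity and the AM–GM inequality. The second assumption is automatic when $\alpha=0$ or when the second moment is replaced by its running maximum. We also determine what holds without it. In dimension $d$, with gradient bound $G$ and distance bound $D$, the worst-case average regret tends to exactly $d\alpha GD/(2\alpha+(1-\alpha)G)$.

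## 1. Introduction

Spiking Transformers are trained with surrogate gradients, usually by an optimizer of the Adam family (Kingma & Ba, 2015). Zhou et al. (2026) argue that this combination makes the updates too noisy. Their optimizer, AdaS, responds by blending Adam's direction with the first moment. They support it with a regret bound for online convex optimization, their Theorem 3.7, whose proof occupies Eqs. (45)–(73) of their paper.

We set out to simplify that proof, but the statement itself needs repair. The Adam component scales large gradients down more than small ones. The steps can therefore cancel while the gradients do not, and the iterates remain bounded but far from the best fixed point. We call this the linear regret problem.

**Consequently, we do not prove Theorem 3.7 as printed. We refute it, and prove its full conclusion under the assumptions that its published proof uses without stating.** The simplification comes from treating the bias-corrected momentum as a moving average in its own right. Bias correction then disappears from the analysis, the momentum parameter stays out of the telescoping sum, and the moment recursions need no expansion into sums of products. Our contributions are the following:

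- We disprove the published bound with an example that can be checked by hand (Proposition 3.2).
- We give a short, self-contained proof of the corrected statement, for the whole published parameter range and with no loss in the constants (Theorem 3.5).
- We find the exact worst-case average regret of the unmodified iteration. It is positive for every $\alpha>0$ and all admissible values of the other hyperparameters (Theorem 4.1).

## 2. Related Work

### 2.1. Non-Convergence of Adaptive Methods

Reddi et al. (2018) showed that the original analysis of Adam presupposes nonincreasing effective step sizes, and they constructed instances on which projected Adam has non-vanishing average regret. The main gap in the AdaS proof is the one they identified. Savarese (2019) found it again in AdaBound. Phuong & Phong (2019) noticed a second recurring error, in which the coefficient of a possibly negative term is enlarged. Heilman & Mohanty (2026) extended the counterexamples for projected Adam to all moment parameters. They also sketch an example with long runs of gradients of one sign, a mechanism that our Theorem 4.1(b) shares. Without projection, Zhang et al. (2022) give examples whose iterates escape to infinity, and Akrout & Tweed (2021) remark that weight decay can stand in for the projection. Failure at $\alpha=1$ is thus essentially known. Our examples cover every $\alpha>0$, keep the unprojected iterates bounded as the AdaS theorem requires, and come with a matching upper bound.

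### 2.2. Regret Analyses of Adaptive Methods

The telescoping argument that we use is due to Zinkevich (2003), and appears in coordinatewise form in Duchi et al. (2011). The running-maximum repair is the AMSGrad method of Reddi et al. (2018). The simplest regret analysis with momentum that we know is that of Alacaoglu et al. (2020). It splits the regret into three sums and controls the momentum with a generalized Hölder inequality, assuming $\beta_1^2<\beta_2$. Akrout & Tweed (2021) bound $m_t^2/v_t$ by induction, also within that range. Our induction concerns $\hat m_t^2/\sqrt{v_t}$ and needs only the weaker condition $\beta_1^2<\sqrt{\beta_2}$. The logarithmic estimate in Theorem 4.1(a) is a variant of Lemma 5.2 of Défossez et al. (2022). We know of no other treatment of the AdaS bound. None of our proofs invokes a result from these papers.

## 3. Methodology

### 3.1. Definition of the Iteration and Its Effective Step Size

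Throughout, the losses $f_t:\mathbb R^d\to\mathbb R$ are convex and differentiable, with $\|\nabla f_t\|_\infty\le G$ for some $G>0$. The parameters satisfy

$$\alpha\in[0,1],\quad \eta>0,\quad \beta_1\in[0,1),\quad \beta_2\in(0,1),\quad \beta_1^2/\sqrt{\beta_2}\le\sqrt c<1. \tag{1}$$

Put $\eta_t=\eta/\sqrt t$, $\beta_{1,t}=\beta_1/\sqrt t$ and $P_t=\prod_{s=1}^t\beta_{1,s}$. With $g_t=\nabla f_t(\theta_t)$ and $m_0=v_0=0$, the iteration analyzed by Zhou et al. (their Eq. (49)) is, coordinatewise,

$$\begin{aligned}
m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t, & \hat m_t&=m_t/(1-P_t),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & \hat v_t&=v_t/(1-\beta_2^t),\\
z_t&=\alpha u_t+(1-\alpha)\hat m_t, & \theta_{t+1}&=\theta_t-\eta_tz_t,
\end{aligned}\tag{2}$$

where $u_t=\hat m_t/\sqrt{\hat v_t}$. If a coordinate of $v_t$ vanishes, then all gradients so far vanish in that coordinate, and we read $0/0$ as $0$. Since $\hat v_t$ is a weighted average of $g_1^2,\dots,g_t^2$, we have $v_t\le\hat v_t\le G^2$.

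**Definition 3.1. (Effective Step Size).** Let

$$h_{t,i}=\frac{\sqrt{\hat v_{t,i}}}{\alpha+(1-\alpha)\sqrt{\hat v_{t,i}}},$$

with $h_{t,i}=1$ if $\alpha=0$. Then $\hat m_{t,i}=h_{t,i}z_{t,i}$, and we call $\eta_t/h_{t,i}$ the effective step size.

We use three abbreviations:

$$\kappa=\frac1{\sqrt{(1-\beta_2)(1-c)}},\qquad H=\alpha+(1-\alpha)G,\qquad K=\alpha\kappa+(1-\alpha)G.$$

Note that $\kappa\ge1$ and $K\ge H$. Also $0\le h_{t,i}\le G/H$, because $h_{t,i}$ is nondecreasing in $\hat v_{t,i}$.

### 3.2. Linear Regret Problem in AdaS

Let $\theta^*$ minimize $\sum_{t\le T}f_t$ over a feasible set $\mathcal X$, and let $\mathcal R(T)=\sum_{t\le T}[f_t(\theta_t)-f_t(\theta^*)]$. In our notation, the published statement reads as follows.

**Claim (Theorem 3.7 of Zhou et al., 2026).** *If any two of $\theta_1,\dots,\theta_T$ are within $\ell_\infty$-distance $D$, then $\mathcal R(T)\le\mathcal B(T)$, where*

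$$\mathcal B(T)=d\sqrt T\left[\frac{GD^2}{2\eta H(1-\beta_1)}+\frac{2\beta_1GD}{1-\beta_1}+\frac{\eta G\big((1-\alpha)G+\alpha\kappa^2\big)}{(1-\beta_1)^2}\right]. \tag{3}$$

The claim fails even when $\mathcal X$ has diameter $D$ and contains every iterate.

**Proposition 3.2.** *Let $d=1$, $\mathcal X=[-1,1]$, $G=D=2$, $\alpha=\eta=1/2$, $\beta_1=c=0$ and $\beta_2=1/100$. There is a sequence of linear losses for which all iterates lie in $\mathcal X$ and, for every $T$,*

$$\mathcal R(T)\ge T/6-4.8\sqrt T,\qquad\text{whereas}\qquad \mathcal B(T)<7\sqrt T.$$

The proof is in Appendix A.1. At $T=10^4$ the regret exceeds $1186$, while the claimed bound is below $700$. The example also refutes Corollary 3.8 of Zhou et al., which asserts that the average regret vanishes.

### 3.3. The Missing Assumptions

In their Eq. (58), Zhou et al. replace $(\theta_{t,i}-\theta_i^*)^2$ by $D^2$ in a product with $h_{t,i}/\eta_t-h_{t-1,i}/\eta_{t-1}$. This step takes for granted that the first factor is at most $D^2$ and that the second is nonnegative. We state these two conditions explicitly.

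**Assumption 3.3. (Nearby Comparator).** $\|\theta_t-\theta^*\|_\infty\le D$ for $1\le t\le T$.

**Assumption 3.4. (Monotone Effective Steps).** For each $i$, the sequence $h_{t,i}/\eta_t$ is nondecreasing for $1\le t\le T$.

The first is mild, and holds whenever the iterates lie in a feasible set of diameter $D$. The second is a real restriction on the trajectory.

The published proof has two further gaps. Its Eq. (57) enlarges the coefficient of a difference that can be negative. Its Eq. (71) uses $\beta_{1,t}/\sqrt{\beta_2}\le\sqrt c$, which does not follow from (1). Our proof avoids both steps and needs no further assumption.

### 3.4. Convergence Analysis

**Theorem 3.5.** *Under Assumptions 3.3 and 3.4,*

$$\mathcal R(T)\le d\sqrt T\left[\frac{GD^2}{2\eta H}+4\beta_1GD+\eta GK\right]\le\mathcal B(T). \tag{4}$$

The proof is in Appendix A.2. In two cases the monotonicity comes for free.

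**Corollary 3.6.** *Under Assumption 3.3 alone, (4) holds if $\alpha=0$. It also holds for every $\alpha\in[0,1]$ if $u_t$ is computed with $\max_{s\le t}\hat v_s$ in place of $\hat v_t$.*

Indeed, the proof of Theorem 3.5 applies to any denominator satisfying $v_t\le\hat v_t\le G^2$, and the running maximum is one. In both cases $h_{t,i}$ is nondecreasing in $t$, so Assumption 3.4 holds.

## 4. Comparison and Ablation

### 4.1. Comparison With Other Proofs

Table 1 compares the ingredients of three arguments. Alacaoglu et al. analyze AMSGrad rather than AdaS. They also handle projections, constant momentum and data-dependent bounds. None of these is part of (3), and we do not claim to recover their results.

*Table 1.* Ingredients of the regret proofs.

| Ingredient | Zhou et al. (2026) | Alacaoglu et al. (2020) | Appendix A.2 |
|---|---|---|---|
| Bias correction | Carried through the sums | Absent from the algorithm | Absorbed in one line |
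| Momentum error | Solve for $g_t$, which alters the telescoping weights | Second telescoping sum, Hölder and Young | Bounded term by term |
| Moment estimate | Expansion, Cauchy–Schwarz, geometric series | Expansion, generalized Hölder | One-step induction |
| Condition used | $\beta_{1,t}^2\le c\beta_2$ | $\beta_1^2<\beta_2$ | $\beta_1^4\le c\beta_2$, as in (1) |

### 4.2. Ablation of the Assumptions

**Removing Assumption 3.3** Take $d=1$, $\alpha=\beta_1=0$, $\theta_1=0$, $f_1(\theta)=G\theta$ and $f_t=0$ for $t\ge2$. Assumption 3.4 holds, and the iterates are within $D=\eta G$ of one another. On $\mathcal X=[-L,L]$ the regret is $GL$, which exceeds $\mathcal B(T)$ for large $L$.

**Removing Assumption 3.4** Proposition 3.2 shows that this assumption cannot be dropped either. The next theorem gives the exact cost of dropping it.

**Theorem 4.1.** *Fix $d$, $G$, $D>0$ and parameters satisfying (1), and let*

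$$\mu=\frac{\alpha G}{\alpha+H}=\frac{\alpha G}{2\alpha+(1-\alpha)G}.$$

*(a) If $\|\theta_t-\theta^*\|_\infty\le D$ for $t\le T+1$, then $\mathcal R(T)\le d\,(\mu DT+C\sqrt T)$, where $C$ depends only on $G$, $D$ and the parameters in (1).*

*(b) If $\alpha>0$, then for every $\delta>0$ there are a starting point and a sequence of linear losses such that all iterates lie in $\mathcal X=[0,D]^d$ and $\liminf_{T\to\infty}\mathcal R(T)/T\ge d\mu D-\delta$.*

The proof is in Appendix A.3. The worst-case average regret therefore tends to $d\mu D$, which does not depend on $\eta$, $\beta_1$ or $\beta_2$. For unprojected Adam with bounded iterates, the case $\alpha=1$, the limit is $dGD/2$.

## 5. Conclusion

With a nearby comparator, the published AdaS bound holds for all loss sequences if and only if $\alpha=0$. For $\alpha>0$ it holds when the effective step sizes are monotone, which a running maximum guarantees, and its proof is then short. Without monotonicity, reducing $\alpha$ lowers the worst-case average regret but does not eliminate it. Like the published theorem, our results concern constant $\alpha$ with no weight decay. They do not address the adaptive choice of $\alpha_t$ or the experiments of Zhou et al.

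## Impact Statement

This work is theoretical. It clarifies which guarantees users of AdaS can rely on.

## A. Proofs of Propositions and Theorems

We use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and summation by parts in the following form. If $0=w_0\le w_1\le\dots\le w_T$, $y_1,\dots,y_T\le M$ and $y_{T+1}\ge0$, then

$$\sum_{t=1}^Tw_t(y_t-y_{t+1})=\sum_{t=1}^T(w_t-w_{t-1})y_t-w_Ty_{T+1}\le Mw_T. \tag{5}$$

The two lower bounds need one consequence of this. If $d=1$ and $\theta_1,\dots,\theta_{T+1}$ lie in an interval of length $D$, then

$$\Big|\sum_{t=1}^Tz_t\Big|\le\frac{D\sqrt T}{\eta}. \tag{6}$$

To see this, apply (5) with $w_t=1/\eta_t$ and with $y_t$ the distance from $\theta_t$ to either endpoint.

The lower bounds describe $f_t$ in terms of $\theta_t$. Since (2) is deterministic, each description defines a single loss sequence that can be fixed in advance.

### A.1. Proof of Proposition 3.2.

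*Proof.* Start at $\theta_1=0$. Let $f_t(\theta)=g_t\theta$, where $g_t=2$ if $\theta_t\ge0$ and $g_t=-1$ otherwise. Here $\hat m_t=g_t$, and $\hat v_t$ is an average of values in $\{1,4\}$ with weight at least $0.99$ on $g_t^2$. Hence:

- if $g_t=2$, then $\hat v_t\in[3.97,4]$ and $z_t\in[1.5,1.51]$;
- if $g_t=-1$, then $\hat v_t\in[1,1.03]$ and $z_t\in[-1,-0.99]$.

Each step has length less than $1$, and goes left if $\theta_t\ge0$ and right otherwise. All iterates therefore lie in $[-1,1]$.

In both cases $g_t\theta_t\ge0$ and $g_t\ge1.2z_t+1/6$. Comparing with the point $-1\in\mathcal X$ and using (6), we obtain

$$\mathcal R(T)\ge\sum_{t=1}^Tg_t(\theta_t+1)\ge\sum_{t=1}^Tg_t\ge\frac T6-4.8\sqrt T.$$

Finally, $H=3/2$ and $\kappa^2=100/99$, so $\mathcal B(T)=(16/3+1+50/99)\sqrt T<7\sqrt T$. $\square$

### A.2. Proof of Theorem 3.5.

*Proof.* By convexity, $\mathcal R(T)\le\sum_t\langle g_t,\theta_t-\theta^*\rangle$. Fix a coordinate, drop its index, and write $x_t=\theta_t-\theta^*$.

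**Bounding the Moments** Set $P_0=1$ and $\hat m_0=0$. Dividing the recursion for $m_t$ by $1-P_t$ gives

$$\hat m_t=b_t\hat m_{t-1}+(1-b_t)g_t,\qquad b_t=\beta_{1,t}\frac{1-P_{t-1}}{1-P_t}\in[0,\beta_{1,t}]. \tag{7}$$

Thus $|\hat m_t|\le G$ and $|g_t-\hat m_t|=b_t|g_t-\hat m_{t-1}|\le2\beta_1G/\sqrt t$.

We claim that $\hat m_t^2\le\kappa G\sqrt{v_t}$. This holds at $t=0$. If it holds at $t-1$, then

$$\begin{aligned}
\hat m_t^2&=b_t^2\hat m_{t-1}^2+(1-b_t)g_t\,(\hat m_t+b_t\hat m_{t-1})\le\beta_1^2\hat m_{t-1}^2+G|g_t|\\
&\le\kappa G\left(\sqrt c\,\sqrt{\beta_2v_{t-1}}+\sqrt{1-c}\,\sqrt{(1-\beta_2)g_t^2}\right)\le\kappa G\sqrt{v_t}.
\end{aligned}$$

The second line uses (1) and then the Cauchy–Schwarz inequality in $\mathbb R^2$. Since $\hat v_t\ge v_t$, the claim gives $\hat m_tz_t\le\alpha\kappa G+(1-\alpha)G^2=GK$.

**Bounding the Regret** From $x_{t+1}=x_t-\eta_tz_t$ and $\hat m_t=h_tz_t$ we get the identity

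$$g_tx_t=\frac{h_t}{2\eta_t}\left(x_t^2-x_{t+1}^2\right)+(g_t-\hat m_t)x_t+\frac{\eta_t}2\hat m_tz_t. \tag{8}$$

Sum over $t\le T$. By (5) and the two assumptions, the first term contributes at most $D^2h_T/(2\eta_T)\le GD^2\sqrt T/(2\eta H)$. By the moment bounds, the second contributes at most $4\beta_1GD\sqrt T$ and the third at most $\eta GK\sqrt T$. Summing over the coordinates proves the first inequality in (4).

**Comparing the Constants** Let $A=GD^2/(2\eta H)$ and $E=\eta GK$. Since $K\ge H$, the AM–GM inequality gives $A+2E\ge2\sqrt{2AE}\ge2GD$. Therefore

$$A+4\beta_1GD+E\le(1+\beta_1)A+2\beta_1GD+(1+2\beta_1)E\le\frac{A+2\beta_1GD}{1-\beta_1}+\frac E{(1-\beta_1)^2}.$$

As $\kappa\le\kappa^2$, the right side is at most the bracket in (3). $\square$

### A.3. Proof of Theorem 4.1.

*Proof of (a).* Work in one coordinate as above. Implied constants depend only on $G$, $D$ and the parameters in (1).

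Put $\bar x_t=(x_t+x_{t+1})/2$, so that $|\bar x_t|\le D$. The first term of (8) equals $\hat m_t\bar x_t$. The bounds on the other two terms did not use Assumption 3.4. It therefore suffices to prove that $\sum_{t\le T}\hat m_t\bar x_t\le\mu DT+\mathcal O(\sqrt T)$.

Let $\tau$ be the first round with $|g_\tau|\ge G/\sqrt T$. In earlier rounds $|\hat m_t|\le G/\sqrt T$ by (7), so they contribute at most $GD\sqrt T$. If there is no such round up to $T$, we are done.

**Replacing $h_t$ by a Constant** Let $\lambda=G/(\alpha+H)$. Then $\alpha\lambda=\mu$ and $1-(1-\alpha)\lambda=2\mu/G$, so

$$|\hat m_t-\lambda z_t|=\mu|u_t|\,\Big|\frac{2\sqrt{\hat v_t}}G-1\Big|\le\mu|u_t|.$$

Also $z_t\bar x_t=(x_t^2-x_{t+1}^2)/(2\eta_t)$. Applying (5), with weights equal to zero before round $\tau$, gives

$$\sum_{t=\tau}^T\hat m_t\bar x_t\le\frac{\lambda D^2\sqrt T}{2\eta}+\mu D\sum_{t=\tau}^T|u_t|. \tag{9}$$

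**Bounding the Adam Directions** Put $q_t=\hat m_t^2/v_t\ge u_t^2$ and $r_t=g_t^2/v_t\le1/(1-\beta_2)$. By (7) and convexity of the square, $\hat m_t^2\le b_t\hat m_{t-1}^2+g_t^2$. Together with $v_t\ge\beta_2v_{t-1}$, this yields

$$q_t\le\frac{q_{t-1}}{\beta_2\sqrt t}+r_t,\qquad q_0=0.$$

The coefficient of $q_{t-1}$ is at most $1/2$ once $t\ge4/\beta_2^2$. Hence $q_t$ is bounded by a constant depending only on $\beta_2$, and so $q_t\le r_t+\mathcal O(1/\sqrt t)$.

For $t>\tau$, the recursion for $v_t$ and the inequality $1-y\le\log(1/y)$ give

$$r_t=1+\frac{\beta_2}{1-\beta_2}\Big(1-\frac{v_{t-1}}{v_t}\Big)\le1+\frac{\beta_2}{1-\beta_2}\log\frac{v_t}{v_{t-1}}.$$

The logarithms telescope, and $v_T/v_\tau\le T/(1-\beta_2)$ by the choice of $\tau$. Thus $\sum_{t=\tau}^Tq_t\le T+\mathcal O(\sqrt T)$. Since $|u_t|\le(1+q_t)/2$, we get $\sum_{t=\tau}^T|u_t|\le T+\mathcal O(\sqrt T)$. Substituting this into (9) proves (a). $\square$

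*Proof of (b).* It suffices to treat $d=1$ and to copy the construction in each coordinate. Fix $0<\varepsilon<\min(G,D/3)$, on which implied constants may now depend. Put $Z=G+G/(\varepsilon\sqrt{1-\beta_2})$, and choose an integer $t_0$ with $\varepsilon\sqrt{t_0}>\max(\eta Z,2G)$.

Start at $\theta_1=D-\varepsilon$ and let $f_t(\theta)=g_t\theta$. Take $g_t=0$ for $t<t_0$, so that $\theta_{t_0}=D-\varepsilon$. For $t\ge t_0$ take

$$g_t=\begin{cases}G&\text{if }\theta_t\ge D-\varepsilon,\\-\varepsilon&\text{if }\theta_t\le D-2\varepsilon,\\g_{t-1}&\text{otherwise.}\end{cases}$$

**Bounding the Iterates** For $t\ge t_0$ we have $\hat v_t\ge(1-\beta_2)\varepsilon^2$. Hence $|z_t|\le Z$, and each step is shorter than $\varepsilon$. By (7), $|\hat m_t-g_t|\le2G/\sqrt t<\varepsilon$, so $z_t$ has the sign of $g_t$. The iterate therefore moves down when $\theta_t\ge D-\varepsilon$ and up when $\theta_t\le D-2\varepsilon$. By induction, $\theta_t\in[D-3\varepsilon,D]\subset\mathcal X$ for all $t$.

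**Counting the Large Gradients** Between consecutive changes of $g_t$, the iterate travels a distance of at least $\varepsilon$. Its total path length up to time $T$ is at most $2\eta Z\sqrt T$, so there are $\mathcal O(\sqrt T)$ changes.

Let $k=\lceil T^{1/4}\rceil$. Call a round $t\le T$ *settled* if $t\ge t_0+k$ and $g_{t-k+1}=\dots=g_t$. All but $\mathcal O(T^{3/4})$ rounds are settled. The average $\hat v_t$ puts total weight at most $\beta_2^k$ on rounds up to $t-k$. In a settled round we therefore have

$$|\hat m_t-g_t|\le2G/\sqrt k,\qquad|\hat v_t-g_t^2|\le\beta_2^kG^2.$$

Write $H_\varepsilon=\alpha+(1-\alpha)\varepsilon$. As $T\to\infty$, uniformly over settled rounds, $z_t=H+o(1)$ if $g_t=G$, and $z_t=-H_\varepsilon+o(1)$ if $g_t=-\varepsilon$. Let $p_T$ be the fraction of rounds $t\le T$ with $g_t=G$. Since $|z_t|\le Z$ in the remaining rounds,

$$\frac1T\sum_{t=1}^Tz_t=p_TH-(1-p_T)H_\varepsilon+o(1).$$

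The left side tends to $0$ by (6). Hence $p_T\to H_\varepsilon/(H_\varepsilon+H)$.

**Bounding the Regret** Comparing with the point $0\in\mathcal X$ gives $\mathcal R(T)\ge\sum_{t\le T}g_t\theta_t$, and so

$$\liminf_{T\to\infty}\frac{\mathcal R(T)}T\ge\frac{H_\varepsilon}{H_\varepsilon+H}\,G(D-3\varepsilon)-\varepsilon D.$$

As $\varepsilon\to0$, the right side tends to $\alpha GD/(\alpha+H)=\mu D$. Taking $\varepsilon$ small enough proves (b). $\square$
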